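\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\overrightarrow{W}}
\newcommand{\G}{\overrightarrow{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rhi}{\overline{\rho}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Step sizes for linear networks with ill-conditioned data]
{The step size of gradient descent for linear neural networks depends
logarithmically on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

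\begin{abstract}
We determine how the step size that guarantees convergence of gradient descent
for deep linear networks depends on the condition number $\kappa$ of the input
data. For $N$ layers and normalized problems, the convergence theorem of
Nguegnang, Rauhut and Terstiege requires step sizes of order $\kappa^{-2+2/N}$.
We show that a negative power of $\log\kappa$ suffices for every
initialization, and that the optimal order for balanced initializations is
$(\log\kappa)^{-1+1/N}$. More precisely, as $\kappa\to\infty$, the worst-case
squared norm of the product matrix during training lies between
$\frac7{16}N\log\kappa$ and $(\frac12+o(1))N\log\kappa$, although it is at most
one at the initialization and at every critical point. We obtain the largest
step size bound that ensures monotone convergence up to a factor $8/7$, and we
construct divergent trajectories whose step sizes are of the same order in
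$\kappa$.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks are mostly trained by gradient methods on data that are far
from isotropic: the eigenvalues of the input covariance matrix often spread
over many orders of magnitude. In linear regression, small eigenvalues slow
gradient descent down, but they have no effect on its stability. The admissible
step size is determined by the largest eigenvalue, and the iterates never move
away from the least squares solution. Does this remain true for a network with
several layers? Can directions that are almost invisible in the loss drive the
weights far away? If so, how much smaller does the step size have to be?

We answer these questions for deep \emph{linear} networks with the square loss.
Our starting point is the work of Nguegnang, Rauhut and Terstiege \cite{NRT}.
Building on results for the gradient flow \cite{ACH,BRTW,CLC}, they proved that
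gradient descent converges to a critical point, for all layer dimensions and
all initializations, under an explicit bound on the step sizes. Their only
assumption on the data is that the input matrix $X$ has full row rank. It is
used to bound the product of the $N$ weight matrices by means of the loss. This
costs a factor $\kappa$, the condition number of $X$, and leads to step sizes of
order $\kappa^{-2+2/N}$. The sublevel sets of the loss do contain matrices of
this size, so an improvement has to use more about the dynamics than the decay
of the loss.

In this article we show that the dependence on $\kappa$ can be reduced
exponentially, but that it cannot be removed. For normalized problems with
balanced initialization, the product matrix has norm at most of order
$\sqrt{N\log\kappa}$ throughout training, and step sizes of order
$(\log\kappa)^{-1+1/N}$ ensure convergence. We construct examples that match
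both bounds. For two layers, for instance, the largest step size bound that
guarantees monotone convergence lies between $(2-o(1))/\sqrt{\log\kappa}$ and
$2.14/\sqrt{\log\kappa}$.

For the upper bound we follow the whole family of weighted norms
$\|W_1(I+\tau XX^T)^{-1/2}\|$, $\tau>0$, of the first layer. They satisfy a
transport inequality in the iteration number and the parameter $\tau$, which can
be integrated along its characteristics. In the examples, a network of rank one
visits about $\log\kappa$ saddle points and stays near each for a sixteenth of
the time spent near the previous one. Every visit builds up one weight of the
first layer, which has no time to decay during the remaining visits. An
initialization with this timing is obtained from a fixed point argument.

\medskip

Let us compare with other work. The convergence analysis in \cite{ACGH} is
carried out for whitened data, and the one in \cite{DH} needs a width that grows
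with $\kappa$. Zhang and Peyr\'e \cite{ZP} prove linear convergence for two
layers under a nondegeneracy condition on the initialization. Their step size
bound involves the Polyak--\L{}ojasiewicz constant, which for regression is the
smallest nonzero eigenvalue of the covariance. The extension of \cite{NRT} to
stochastic gradient descent in \cite{NBRT} obtains bounded iterates from a
regularizer. Necessary conditions on the step size have been derived from the
Hessian at global minimizers \cite{MM,MC}, and Fang, Calhoun and Bi \cite{FCB}
recently found the exact threshold for convergence to a global minimizer from a
set of initializations of positive measure. The effect studied here is not
visible at the minimizers: at a balanced factorization of the least squares
solution $W_*$, the Hessian has norm at most $N\|W_*\|^{2-2/N}\|X\|^2$ for every
$\kappa$, see \cite[Proposition 7]{FCB}. We are not aware of an earlier
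logarithmic bound for the trajectories, nor of an earlier example showing that
some dependence on $\kappa$ is necessary. The induction that controls loss and
balancedness together is taken from \cite{DHL,NRT}. Other borrowed ideas are
credited where they are used.

\medskip

Section~\ref{sec:main} describes the setting and states the main results. The
sufficient conditions are proved in Section~\ref{sec:upper}, and the examples
are constructed in Section~\ref{sec:lower}.

\subsection{Notation}
We use $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of
matrices. The Frobenius norm and inner product of matrices, or of tuples
$\W=(W_1,\dots,W_N)$ of matrices, are $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$. The standard basis vectors are $e_i$, the Lebesgue
measure of $A\subset\RR$ is $|A|$, and $t_+=\max\{t,0\}$. Logarithms are
natural. In asymptotic statements the depth $N$ is fixed.

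\section{Linear Neural Networks and Step Size Analysis}\label{sec:main}

Let $N\ge2$, let $X$ and $Y$ be data matrices with $d_0$ and $d_N$ rows, and let
$W_j\in\RR^{d_j\times d_{j-1}}$. We write $W=W_N\cdots W_1$ and consider the
loss $L^N(\W)=\frac12\|Y-WX\|_F^2$ and the gradient descent iterations
\begin{equation}\label{GD}
\W(k+1)=\W(k)-\eta_k\nabla L^N(\W(k)),\qquad \eta_k>0 .
\end{equation}
We always assume that $\Sigma=XX^T$ is invertible and set
\[
\kappa(X)=\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)},\qquad
W_*=YX^T\Sigma^{-1},\qquad L_0=L^N(\W(0)).
\]
In this notation,
\begin{equation}\label{grad}
\nabla_{W_j}L^N(\W)=W_{j+1}^T\cdots W_N^T\,(W-W_*)\Sigma\,W_1^T\cdots W_{j-1}^T .
\end{equation}
At a critical point, the case $j=1$ gives $W^TW=W^TW_*$ and hence
$\|W\|\le\|W_*\|$. We measure the imbalance of a tuple by
\[
\Delta(\W)=\sum_{j=1}^{N-1}\|D_j\|,\qquad D_j=W_{j+1}^TW_{j+1}-W_jW_j^T,
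\]
and call $\W$ \emph{balanced} if $\Delta(\W)=0$, as in \cite{ACH}.

\subsection{The known step size condition}
To isolate the role of the condition number, we normalize all other quantities.

\begin{definition}
The class $\PP_N(\kappa)$ consists of all problems $(X,Y,\W(0))$ of depth $N$,
with arbitrary layer dimensions and sample size, such that $\W(0)$ is balanced
and
\[
\|X\|=1,\qquad \kappa(X)\le\kappa,\qquad \|W_*\|\le1,\qquad
\|W_1(0)\|\le1,\qquad L_0\le1 .
\]
\end{definition}

By \cite[Theorem 2.4]{NRT}, the iterates \eqref{GD} converge to a critical point
for every sequence of step sizes that satisfies $\sum_k\eta_k=\infty$ and stays
below an explicit bound. The proof uses the estimate $\|W(k)\|\le M$, and the
bound is at most
\[
\frac1{eNM^{2-2/N}\|X\|^2},\qquad\text{where}\quad
M=\frac{\sqrt{2L_0}+\|Y\|}{\sqrt{\lambda_{\min}(\Sigma)}} .
\]
Uniformly on $\PP_N(\kappa)$, this yields $\|W(k)\|^2=O(\kappa^2)$ and permits
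step sizes $O(\kappa^{-2+2/N})$.

\subsection{Sufficient conditions}
Our first result is non-asymptotic and applies to every initialization.

\begin{theorem}\label{thm:A}
Let $\Lambda=1+\log(1+2N\kappa(X)^2)$. Choose $\delta>0$ with
$\delta\ge\Delta(\W(0))$, and choose $K$ with
\begin{equation}\label{K}
K^N\ge8\max\Big\{\|W_1(0)\|^{2N},\ N\Lambda\|W_*\|^2,\ \frac{L_0}{\|X\|^2}\Big\},
\qquad K\ge16N^2\delta\sqrt\Lambda .
\end{equation}
Assume that
\begin{equation}\label{eta}
\eta_k\le\min\Big\{\frac1{4NK^{N-1}\|X\|^2},\ \frac\delta{4L_0}\Big\}
\qquad\text{for all }k .
\end{equation}
Then $\|W_j(k)\|^2\le K$ and $\Delta(\W(k))\le2\delta$ for all $j$ and $k$, and
\begin{equation}\label{descent}
L^N(\W(k))-L^N(\W(k+1))\ge\sigma\eta_k\|\nabla L^N(\W(k))\|_F^2
\end{equation}
holds with $\sigma=\frac12$. If $\sum_k\eta_k=\infty$, then $\W(k)$ converges to
a critical point of $L^N$.
\end{theorem}

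\begin{remark}
\begin{enumerate}
\item[(a)] If all other quantities stay bounded as $\kappa(X)\to\infty$, the
theorem permits step sizes of order $(\log\kappa(X))^{-(N-1)/2}$, whether or not
the initialization is balanced.
\item[(b)] On $\PP_N(\kappa)$ we may take $K=(8N\Lambda)^{1/N}$ and
$\delta=K/(16N^2\sqrt\Lambda)$. Since $\sqrt\Lambda\ge1.6$, condition
\eqref{eta} then follows from $\eta_k\le1/(40N^2\Lambda^{1-1/N})$. Thus the
dependence on the depth remains polynomial.
\end{enumerate}
\end{remark}

For balanced initializations and large $\kappa$ the constants can be improved.

\begin{theorem}\label{thm:B}
Let $c>\frac12$, let $\kappa$ be sufficiently large in terms of $N$ and $c$, and
set $K=(cN\log\kappa)^{1/N}$. For every problem in $\PP_N(\kappa)$ and all step
sizes $\eta_k\le2/K^{N-1}$, the loss is nonincreasing along \eqref{GD} and
\[
\|W(k)\|^2\le cN\log\kappa\qquad\text{for all }k .
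\]
If $\sum_k\eta_k=\infty$, then $\W(k)$ converges to a critical point of $L^N$.
\end{theorem}

\subsection{Lower bounds}
The next theorem shows that both the norm bound and the monotonicity statement
of Theorem~\ref{thm:B} fail below $c=\frac7{16}$.

\begin{theorem}\label{thm:C}
Let $\kappa$ be sufficiently large in terms of $N$, and set
$K=(\frac7{16}N\log\kappa)^{1/N}$.
\begin{itemize}
\item[(a)] For every constant step size $\eta\in(0,1]$ there are a problem in
$\PP_N(\kappa)$ and an index $k$ such that
\[
\|W(k)\|^2>\tfrac7{16}N\log\kappa\qquad\text{and}\qquad
\lambda_{\max}\big(\nabla^2L^N(\W(k))\big)>K^{N-1}.
\]
\item[(b)] There are a problem in $\PP_N(\kappa)$ and step sizes
$\eta_k\le2/K^{N-1}$ such that $L^N(\W(k))\ge4$ for some $k$.
\item[(c)] There are a problem in $\PP_N(\kappa)$ and an eventually constant
sequence of step sizes $\eta_k\le24N/K^{N-1}$ such that $\|W_j(k)\|\to\infty$
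for every $j$.
\end{itemize}
\end{theorem}

Let $\eta_N(\kappa)$ be the supremum of all $\eta$ such that, for every problem
in $\PP_N(\kappa)$, all step sizes $\eta_k\le\eta$ with $\sum_k\eta_k=\infty$
give convergence to a critical point with nonincreasing loss.
Theorems~\ref{thm:B} and~\ref{thm:C} show that
\[
\frac{2-o(1)}{(\frac12N\log\kappa)^{1-1/N}}\le\eta_N(\kappa)\le
\frac2{(\frac7{16}N\log\kappa)^{1-1/N}}\qquad\text{as }\kappa\to\infty .
\]
By part (c), the order in $\kappa$ stays the same if monotonicity is not
required. In particular, the step size bound in \cite[Theorem 2.4]{NRT} cannot
be replaced by one that is uniform in the condition number.

\begin{remark}
The step sizes in (b) and (c) are not constant, which is allowed in
\cite[Theorem 2.4]{NRT} and in our upper bounds. They take at most four values.
For a constant step size $\eta\in[2/K^{N-1},1]$, part (a) shows that the Hessian
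along the trajectory can exceed the stability threshold $2/\eta$, but we do not
prove divergence in this case. We also leave open the exact constant between
$\frac7{16}$ and $\frac12$, and the optimal power of $\log\kappa$ for unbalanced
initializations when $N\ge3$. The examples have dimension of order $\log\kappa$
and a specially chosen initialization, so they describe the worst case only.
\end{remark}

\section{Convergence under logarithmic step size conditions}\label{sec:upper}

Replacing $Y$ by $W_*X$ lowers the loss by a constant, and replacing
$(X,Y,\eta_k)$ by $(X/\|X\|,Y/\|X\|,\eta_k\|X\|^2)$ does not change the
iterates. We may therefore assume in this section that
\[
Y=W_*X,\qquad \|X\|=1,\qquad \kappa^{-2}I\preceq\Sigma\preceq I,\qquad
L^N(\W(0))\le L_0 .
\]
We write $R=\|W_*\|$ and
\[
B=W_N\cdots W_2,\qquad \E(\W)=\|B^TB-(W_1W_1^T)^{N-1}\|,\qquad
\varepsilon_k=\sum_{l<k}\eta_l^2\|\nabla L^N(\W(l))\|_F^2 .
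\]

\subsection{Auxiliary bounds}
We begin with three consequences of approximate balancedness. Estimates of the
type (a) and (c) also appear in \cite{ACGH,NRT}.

\begin{lemma}\label{lem:bal}
Let $\Delta=\Delta(\W)$. Then
\begin{itemize}
\item[(a)] $\big|\|W_j\|^2-\|W_1\|^2\big|\le\Delta$ for all $j$;
\item[(b)] $\|W_1X\|^2\le\|WX\|^{2/N}+\Delta$;
\item[(c)] $\E(\W)\le(N-1)K^{N-2}\Delta$ if $\|W_j\|^2\le K$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\big|\|W_{j+1}\|^2-\|W_j\|^2\big|\le\|D_j\|$.

For (b) we may assume that $t=\|W_1X\|^2-\Delta>0$. Let $z$ be a unit vector
with $\|W_1Xz\|=\|W_1X\|$, and put $\xi_0=Xz$, $\xi_j=W_j\xi_{j-1}$ and
$r_j=\|\xi_j\|^2/\|\xi_{j-1}\|^2$. Then $r_1\ge\|W_1X\|^2$. Since
$\|\xi_j\|^2\le\|W_j^T\xi_j\|\|\xi_{j-1}\|$, we have
\[
\|\xi_{j+1}\|^2\ge\|W_j^T\xi_j\|^2-\|D_j\|\|\xi_j\|^2\ge(r_j-\|D_j\|)\|\xi_j\|^2 .
\]
By induction all $\xi_j$ are nonzero and $r_j\ge t$. Hence
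$\|WX\|^2\ge\|\xi_1\|^2r_2\cdots r_N\ge t^N$.

For (c) let $H_j=W_{j+1}^T\cdots W_N^TW_N\cdots W_{j+1}$ and
$\E_j=\|H_j-(W_jW_j^T)^{N-j}\|$, so that $\E_N=0$ and $\E_1=\E(\W)$. Comparing
both matrices with $(W_{j+1}^TW_{j+1})^{N-j}$ gives
$\E_j\le K\E_{j+1}+(N-j)K^{N-j-1}\|D_j\|$. Thus
$\E_1\le K^{N-2}\sum_j(N-j)\|D_j\|$.
\end{proof}

Write $\G=(G_1,\dots,G_N)=\nabla L^N(\W)$. By \eqref{grad} we have
$W_{j+1}^TG_{j+1}=G_jW_j^T$, so a step of size $\eta$ changes $D_j$ by
$\eta^2(G_{j+1}^TG_{j+1}-G_jG_j^T)$. This observation from \cite{DHL,NRT} gives,
after summation over the layers,
\begin{equation}\label{drift}
\Delta(\W(k))\le\Delta(\W(0))+2\varepsilon_k .
\end{equation}
If \eqref{descent} holds for all steps $l<k$, then moreover
\begin{equation}\label{eps}
\varepsilon_k\le\sigma^{-1}L_0\sup_l\eta_l .
\end{equation}
The next lemma provides the descent inequality.

\begin{lemma}\label{lem:descent}
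Suppose that $\|W_j\|^2\le K$ for all $j$, $\|W_1X\|\le\nu\sqrt K$ and
$L^N(\W)\le L_0$. For $\eta>0$ let $\zeta=\eta K^{N/2-1}\sqrt{2L_0}$,
$\hat\nu=(\nu+\zeta)/(1+\zeta)$ and
\[
\beta=(1+\zeta)^{2N}K^{N-1}\Big(1+(N-1)\hat\nu^2+(N-1)\sqrt{2L_0/K^N}\Big).
\]
If $\eta\beta<2$, then
$L^N(\W-\eta\G)\le L^N(\W)-(1-\eta\beta/2)\,\eta\|\G\|_F^2$.
\end{lemma}

\begin{proof}
Assume $\G\ne0$. By \eqref{grad}, $\eta\|G_j\|\le\zeta\sqrt K$. For
$t\in[0,\eta]$ the matrices $A_j=W_j-tG_j$ therefore satisfy $\|A_j\|\le b$ and
$\|A_1X\|\le\hat\nu b$, where $b=(1+\zeta)\sqrt K$. Let
$Z(t)=A_N\cdots A_1X-Y$. The product rule and the Cauchy--Schwarz inequality
yield
\[
\|Z'\|_F^2\le b^{2N-2}\big(1+(N-1)\hat\nu^2\big)\|\G\|_F^2,\qquad
\|Z''\|_F\le(N-1)b^{N-2}\|\G\|_F^2 .
\]
The function $\phi=\frac12\|Z\|_F^2$ has $\phi'(0)=-\|\G\|_F^2$. Let
$t_1\in(0,\eta]$ be maximal with $\phi\le\phi(0)$ on $[0,t_1]$. On this interval
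$\phi''=\|Z'\|_F^2+\langle Z,Z''\rangle\le\beta\|\G\|_F^2$, so that
$\phi(t_1)\le\phi(0)-(1-t_1\beta/2)t_1\|\G\|_F^2<\phi(0)$. By maximality,
$t_1=\eta$.
\end{proof}

\subsection{Propagation of weighted bounds for the first layer}
For $\tau>0$ let $\Theta_\tau=(I+\tau\Sigma)^{-1}$. This weight is chosen
because $\tau\Sigma\Theta_\tau=I-\Theta_\tau$, which removes the factor $\Sigma$
from the gradient. The following inequality is the core of the upper bounds.

\begin{lemma}\label{lem:key}
Let $\tau,\rho>0$ and $\E=\E(\W)$, and let $h$ and $F$ satisfy
\begin{equation}\label{hF}
0<h\le\rho^{N-1}-\E,\qquad F\ge R^2+\E^2\rho^{2-N}.
\end{equation}
Let $y$ be a unit eigenvector of $W_1\Theta_\tau W_1^T$ with eigenvalue
$r\ge\rho$, and let $\xi=W_1^Ty$. Then
\begin{equation}\label{key}
-y^TG_1\Theta_\tau\xi\le\frac F{4\tau}-h\,\xi^T\Sigma\Theta_\tau^2\xi .
\end{equation}
If $\tau\rho h\ge\kappa^2F$, then also $-y^TG_1\Theta_\tau\xi\le0$.
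\end{lemma}

\begin{proof}
Write $\Theta=\Theta_\tau$, $Q=W_1W_1^T$, $\mu=y^TQy$ and $a=\|By\|$. Then
$\mu-r=\xi^T(I-\Theta)\xi\ge0$, and Jensen's inequality gives
$a^2\ge\mu^{N-1}-\E\ge h$. Since $G_1=B^T(BW_1-W_*)\Sigma$ and
$W_1(I-\Theta)\xi=(Q-\mu I)y+(\mu-r)y$, we have
\[
-\tau y^TG_1\Theta\xi=(By)^TW_*(I-\Theta)\xi-a^2\xi^T(I-\Theta)\xi-y^TB^TB(Q-\mu I)y .
\]
Now $y^T(Q-\mu I)y=0$, and $(t^{N-1}-\mu^{N-1})(t-\mu)\ge\mu^{N-2}(t-\mu)^2$ for
all $t\ge0$. With $s=\|(Q-\mu I)y\|$ it follows that
\[
y^TB^TB(Q-\mu I)y\ge y^T(Q^{N-1}-\mu^{N-1}I)(Q-\mu I)y-\E s
\ge\mu^{N-2}s^2-\E s\ge-\tfrac14\E^2\rho^{2-N}.
\]
Setting $z=a\|(I-\Theta)\xi\|$, we arrive at
\begin{equation}\label{key2}
-\tau y^TG_1\Theta\xi\le Rz-a^2\xi^T(I-\Theta)\xi+\tfrac14\E^2\rho^{2-N}.
\end{equation}
The identity $I-\Theta=(I-\Theta)^2+\tau\Sigma\Theta^2$ shows that
$a^2\xi^T(I-\Theta)\xi\ge z^2+\tau h\,\xi^T\Sigma\Theta^2\xi$. Together with
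$Rz-z^2\le R^2/4$ this proves \eqref{key}.

For the last claim, note that
$a^2\xi^T(I-\Theta)\xi=a^2\tau\,\xi^T\Sigma\Theta\xi$ is at least $z^2$ and also
at least $h\tau\kappa^{-2}\rho$. Using the mean of these two bounds and
$Rz-z^2/2\le R^2/2$, we see that the right hand side of \eqref{key2} is at most
$\frac12(F-h\tau\kappa^{-2}\rho)$.
\end{proof}

To motivate the next step, consider the balanced gradient flow and a simple
eigenvalue $r(t,\tau)$ of $W_1(t)\Theta_\tau W_1(t)^T$. Then \eqref{key} reads
$\partial_tr\le R^2/(2\tau)+2r^{N-1}\partial_\tau r$, so that
$r^N+\frac14NR^2\log\tau$ does not increase along the curves
$\dot\tau=-2r^{N-1}$. The relevant values of $\tau$ lie between $1$ and
$\kappa^2$, which suggests the bound $\frac12NR^2\log\kappa$.

For the discrete iteration we replace the eigenvalues by a smoother quantity.
For $r\ge0$ and $\rho>0$ let
\begin{equation}\label{dual}
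f(r,\rho)=(\sqrt r-\sqrt\rho)_+^2
=\max_{0\le\omega<1}\Big(\omega r-\frac\omega{1-\omega}\rho\Big).
\end{equation}
If $r>\rho$, the maximum is attained at $\omega=1-\sqrt{\rho/r}$. The formula
also shows that $f$ is convex in $r$. We define
\[
\Phi(W_1;\tau,\rho)=\tr f(W_1\Theta_\tau W_1^T,\rho)
=\min_{\|Z\|\le\sqrt\rho}\|W_1\Theta_\tau^{1/2}-Z\|_F^2 ,
\]
where the minimizer is obtained by truncating the singular values at
$\sqrt\rho$.

\begin{lemma}\label{lem:step}
Assume \eqref{hF} and let $\eta>0$.
\begin{itemize}
\item[(a)] If $\tilde\tau=\tau+2\eta h$ and $\tilde\rho=\rho-\eta F/(2\tau)>0$,
then $\Phi(W_1-\eta G_1;\tau,\rho)\le\Phi(W_1;\tilde\tau,\tilde\rho)+\eta^2\|G_1\|_F^2$.
\item[(b)] If $\tau\rho h\ge\kappa^2F$, then
$\Phi(W_1-\eta G_1;\tau,\rho)\le\Phi(W_1;\tau,\rho)+\eta^2\|G_1\|_F^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_i$ be the eigenvalues of $W_1\Theta_\tau W_1^T$ that exceed $\rho$, with
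orthonormal eigenvectors $y_i$. Put $\xi_i=W_1^Ty_i$ and
$\omega_i=1-\sqrt{\rho/r_i}$. The minimizer $Z$ for $\Phi(W_1;\tau,\rho)$
satisfies
$W_1\Theta_\tau^{1/2}-Z=\sum_i\omega_iy_i\xi_i^T\Theta_\tau^{1/2}$. Using the
same $Z$ for $W_1-\eta G_1$ gives
\[
\Phi(W_1-\eta G_1;\tau,\rho)-\eta^2\|G_1\|_F^2
\le\Phi(W_1;\tau,\rho)-2\eta\sum_i\omega_i\,y_i^TG_1\Theta_\tau\xi_i .
\]
Part (b) now follows from Lemma~\ref{lem:key}. By \eqref{key}, \eqref{dual} and
$\omega_i\le\omega_i/(1-\omega_i)$, the right hand side is at most
\[
\sum_i\Big(\omega_i\,\xi_i^T(\Theta_\tau-2\eta h\Sigma\Theta_\tau^2)\xi_i
-\frac{\omega_i}{1-\omega_i}\tilde\rho\Big).
\]
Since $\tau\mapsto(1+\tau\lambda)^{-1}$ is convex, we have
$\Theta_\tau-2\eta h\Sigma\Theta_\tau^2\preceq\Theta_{\tilde\tau}$. With
$A=W_1\Theta_{\tilde\tau}W_1^T$, the sum is therefore bounded by
\[
\sum_if(y_i^TAy_i,\tilde\rho)\le\sum_iy_i^Tf(A,\tilde\rho)y_i\le\tr f(A,\tilde\rho),
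\]
where we used \eqref{dual} and Jensen's inequality. This proves (a).
\end{proof}

We now iterate this lemma backwards in time.

\begin{proposition}\label{prop:char}
Let $0<\rlo\le\rhi$, $\tau_*>0$, $\vartheta\in[0,1)$ and
$F=R^2+\vartheta^2\rlo^N$. Assume that
\begin{equation}\label{charcond}
\|W_1(0)\|^2\le\rlo,\qquad F\le(1-\vartheta)\rlo^N,\qquad
\rhi^N-\rlo^N\ge\frac{NF}{4(1-\vartheta)}
\Big(1+\log\Big(1+\frac{\kappa^2}{\tau_*}\Big)\Big).
\end{equation}
If $\E(\W(l))\le\vartheta\rlo^{N-1}$ and $2\eta_l\rhi^{N-1}\le\tau_*$ for all
$l<k$, then
$\|W_1(k)\Theta_{\tau_*}^{1/2}\|\le\sqrt{\rhi}+\sqrt{\varepsilon_k}$.
\end{proposition}

\begin{proof}
Set $(\tau_k,\rho_k)=(\tau_*,\rhi)$. For $l=k,\dots,1$ let
$(\tau_{l-1},\rho_{l-1})=(\tau_l,\rho_l)$ if $\tau_l\ge\kappa^2$, and otherwise
\[
\tau_{l-1}=\tau_l+2\eta_{l-1}(1-\vartheta)\rho_l^{N-1},\qquad
\rho_{l-1}=\rho_l-\frac{\eta_{l-1}F}{2\tau_l}.
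\]
We claim that $\rho_l\ge\rlo$ for all $l$. Suppose that this holds for
$\rho_k,\dots,\rho_l$. Then $0\le\tau_{i-1}-\tau_i\le\tau_*$ for $l\le i\le k$,
and $\tau_{l-1}\le\kappa^2+\tau_*$. Consequently,
\[
\sum_{i=l}^k\frac{\tau_{i-1}-\tau_i}{\tau_i}
\le\sum_{i=l}^k\Big(\frac{\tau_{i-1}-\tau_i}{\tau_{i-1}}
+\frac{\tau_*}{\tau_i}-\frac{\tau_*}{\tau_{i-1}}\Big)
\le\log\Big(1+\frac{\kappa^2}{\tau_*}\Big)+1 .
\]
By convexity of $t\mapsto t_+^N$,
\[
\rho_i^N-(\rho_{i-1})_+^N\le N\rho_i^{N-1}(\rho_i-\rho_{i-1})
=\frac{NF}{4(1-\vartheta)}\cdot\frac{\tau_{i-1}-\tau_i}{\tau_i}.
\]
Summing over $i$ and using \eqref{charcond} gives $\rho_{l-1}\ge\rlo$, which
proves the claim.

It follows that \eqref{hF} holds for $\W(l-1)$ with $\rho=\rho_l$ and
$h=(1-\vartheta)\rho_l^{N-1}$. If $\tau_l\ge\kappa^2$, then
$\tau_l\rho_lh\ge\kappa^2F$ by \eqref{charcond}. In both cases
Lemma~\ref{lem:step} yields
\[
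\Phi(W_1(l);\tau_l,\rho_l)\le\Phi(W_1(l-1);\tau_{l-1},\rho_{l-1})
+\varepsilon_l-\varepsilon_{l-1}.
\]
Finally, $\Phi(W_1(0);\tau_0,\rho_0)=0$ because $\|W_1(0)\|^2\le\rho_0$. Hence
$\Phi(W_1(k);\tau_*,\rhi)\le\varepsilon_k$, which implies the assertion.
\end{proof}

\subsection{Convergence of gradient descent to a critical point}
As in \cite{NRT}, we pass from boundedness to convergence by the following
result.

\begin{theorem}[{\cite[Theorem 3.2]{AMA}}]\label{thm:AMA}
Let $\phi$ be real analytic on a Euclidean space and let $\sigma>0$. Let $(x_k)$
be a bounded sequence such that
$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\|x_{k+1}-x_k\|$ for all
$k$, and such that $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$
converges.
\end{theorem}

Bounded iterates that satisfy \eqref{descent} therefore converge. Since
$\sum_k\eta_k\|\nabla L^N(\W(k))\|_F^2\le L_0/\sigma$, their limit is a critical
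point if $\sum_k\eta_k=\infty$. In both of the following proofs it thus remains
to establish the bounds and \eqref{descent}.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\kappa=\kappa(X)$ and $k\ge0$. We assume that $\|W_j(l)\|^2\le K$ for all
$j$ and all $l<k$, and we prove the same bound for $l=k$.

\textbf{Step 1:} We apply Lemma~\ref{lem:descent} with $\nu=1$ successively for
$l=0,\dots,k-1$. As $2L_0\le K^N$, we have $\zeta\le1/(4N)$ and
$\beta\le2\sqrt e\,NK^{N-1}\le1/\eta_l$. Thus \eqref{descent} holds with
$\sigma=\frac12$ for $l<k$. By \eqref{eps} and \eqref{drift},
$\varepsilon_k\le\delta/2$ and $\Delta(\W(l))\le2\delta$ for $l\le k$.

\textbf{Step 2:} We verify the assumptions of Proposition~\ref{prop:char} for
\[
\rlo^N=\frac{K^N}8,\qquad\rhi^N=\frac{K^N}4,\qquad\tau_*=\frac1{2N},\qquad
\vartheta=\frac1{N\sqrt\Lambda}\le\frac12 .
\]
By \eqref{K} we have $\|W_1(0)\|^2\le\rlo$ and $F\le K^N/(4N\Lambda)\le K^N/16$,
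which gives \eqref{charcond}. For $l<k$, Lemma~\ref{lem:bal}(c) and \eqref{K}
yield
$\E(\W(l))\le2NK^{N-2}\delta\le\vartheta K^{N-1}/8\le\vartheta\rlo^{N-1}$, and
\eqref{eta} yields $2\eta_l\rhi^{N-1}\le\tau_*$.

\textbf{Step 3:} We have $I\preceq(1+\tau_*)\Theta_{\tau_*}$,
$\delta\le K/(25N^2)$ and $\rhi\ge K/2$. The proposition and
Lemma~\ref{lem:bal}(a) therefore give
\begin{align*}
\|W_j(k)\|^2&\le(1+\tau_*)\big(\sqrt{\rhi}+\sqrt{\delta/2}\big)^2+2\delta\\
&\le\rhi\Big[\Big(1+\frac1{2N}\Big)\Big(1+\frac1{5N}\Big)^2+\frac4{25N^2}\Big]
\le e^{1/N}\rhi\le K .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Fix $\frac12<c_2<c_1<c$ and $0<\sigma<1-(c_1/c)^{1-1/N}$, and set
\[
K_1=(c_1N\log\kappa)^{1/N},\qquad\rhi=(c_2N\log\kappa)^{1/N},\qquad
\varepsilon=\frac2{\sigma K^{N-1}}.
\]
All error terms below depend only on $\kappa$ and the fixed constants. Assume
that $\|W_j(l)\|^2\le K_1$ for all $j$ and all $l<k$, and that \eqref{descent}
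holds for all steps $l<k$. We prove both statements for $l=k$.

By \eqref{eps} and \eqref{drift}, $\varepsilon_k\le\varepsilon$ and
$\Delta(\W(l))\le2\varepsilon$ for $l\le k$. As the loss is at most one,
$\|W(k)X\|\le1+\sqrt2$, and Lemma~\ref{lem:bal}(b) gives $\|W_1(k)X\|^2\le3$. We
apply Proposition~\ref{prop:char} with $\rlo=2$, $\tau_*=4$ and
$\vartheta=2NK_1^{N-2}\varepsilon=O(1/K)$. The condition on $\E$ follows from
Lemma~\ref{lem:bal}(c). Moreover $F\le1+o(1)$, so \eqref{charcond} holds because
$c_2>\frac12$. Using $I\preceq\Theta_4+4\Sigma$ we obtain
\[
\|W_j(k)\|^2\le\big(\sqrt{\rhi}+\sqrt\varepsilon\big)^2+4\|W_1(k)X\|^2+2\varepsilon
\le(1+o(1))\rhi\le K_1 .
\]
Now we use Lemma~\ref{lem:descent} with $K_1$ in place of $K$ and with
$\nu^2=3/K_1$. Both $\nu$ and $\zeta$ are $o(1)$, so
$\beta=(1+o(1))K_1^{N-1}$ and $1-\eta_k\beta/2\ge\sigma$. This gives
\eqref{descent} for step $k$ and completes the induction. Finally,
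$\|W(k)\|^2\le K_1^N\le cN\log\kappa$.
\end{proof}

\section{Growth and divergence for ill-conditioned data}\label{sec:lower}

We turn to Theorem~\ref{thm:C}. Let $n$ be a large integer and set
\[
\ell=e^{-\sqrt n},\qquad\gamma=\frac{\log16}{15},\qquad
\theta=e^{-\gamma}-e^{-16\gamma}=\frac{15}{16}\,16^{-1/15}.
\]
Let $T_i=16^{n-1-i}\ell^{-9}$ for $0\le i<n$, $T_n=0$ and $T=T_0$. Asymptotic
notation refers to $n\to\infty$ and is uniform in all indices and in the step
size. We write $A\lesssim A'$ if $A\le n^CA'$ for a constant $C$ that depends
only on $N$. In particular, $A\lesssim\ell$ implies that $A$ is smaller than
every fixed negative power of $n$.

\subsection{A chain of saddle points}
We take $d_0=2n$, $d_1=\dots=d_{N-1}=1$ and $d_N=n$. Thus $W_1=x^T$ is a row,
$W_N=u$ is a column, and the other layers are scalars. Their product is denoted
by $w$, with $w=1$ if $N=2$. The entries of $x$ are called $p_1,\dots,p_n$ and
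$q_0,\dots,q_{n-1}$. Let $X=\Sigma^{1/2}$ and $Y=W_*X$, where the diagonal
matrix $\Sigma$ and the matrix $W_*$ are given by the following table, with
$1\le i<n$ and $\alpha=\sqrt{1-\ell^2}$:
\[
\begin{array}{l|cccc}
\text{entry of }x&p_i&p_n&q_i&q_0\\\hline
\text{diagonal entry of }\Sigma&i\ell&1&\lambda_i=\gamma/T_i&\lambda_0=\ell/T\\
\text{column of }W_*&\ell e_i&e_n&\alpha e_i&0\\
\text{initial value}&0&0&0&1
\end{array}
\]
The scalar layers start at $1$, and
$u(0)=(\sqrt{\omega_1},\dots,\sqrt{\omega_n})^T$ for a probability vector
$\omega$ that will be chosen below. This initialization is balanced,
$W_*W_*^T=I$ and $L_0=\frac12+o(1)$. The problem therefore belongs to
$\PP_N(\kappa(X))$, where $\kappa(X)^2=16^{n-1}\ell^{-10}$. Moreover,
\begin{equation}\label{beta}
YY^T=W_*\Sigma W_*^T=\operatorname{diag}(\beta_1,\dots,\beta_n)
\qquad\text{with}\quad\beta_{i+1}-\beta_i\ge\ell^3,\quad\beta_n=1 .
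\end{equation}

Let us describe the idea. At the critical points of rank one, the direction
$v=u/\|u\|$ is one of the eigenvectors $\pm e_i$ of $YY^T$, cf.\ \cite{BH}. The
weights $p_i$ let $v$ switch quickly from $e_1$ to $e_2$, then to $e_3$, and so
on. In a suitable time variable, and up to a scalar factor, the weights $q_i$
follow $\dot q_i=\lambda_i(v_i-q_i)$. If $v=e_i$ on $[T-T_{i-1},T-T_i]$, then
all $q_i$ are of order one at time $T$, although $\|v\|=1$. This linear
mechanism is the classical reason why maximal regularity in the supremum norm
fails on Hilbert spaces, cf.\ \cite{Bai}. Our task is to show that gradient
descent produces such a function $v$ by itself.

\begin{proposition}\label{prop:chain}
For every constant step size $\eta\in(0,\ell]$ there are $\omega$ and $k_*$ such
that $r=\|x(k_*)\|^2$ satisfies
\[
(\theta^2-o(1))Nn\le r^N=O(n).
\]
Moreover, $\|W_j(k_*)\|^2=r+o(1)$ for all $j$, all entries of $\W(k_*)$ are
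nonnegative, $v_n(k_*)=2^{-1/2}+o(1)$, and $L^N(\W(k_*))\le1$.
\end{proposition}

We will use the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM}: closed
subsets $C_1,\dots,C_n$ of the simplex of probability vectors have a common
point if every $\omega$ belongs to some $C_i$ with $\omega_i>0$.

\begin{proof}
\textbf{Step 1: A priori bounds.} For every $\omega$, Theorem~\ref{thm:A}
applies with $\delta=4\ell$ and $K^N=8N\Lambda=O(n)$. Hence the loss is
nonincreasing, and
\begin{equation}\label{apriori}
\|W_j(k)\|^{2N}=O(n),\qquad\big|\|W_j(k)\|^2-\|x(k)\|^2\big|\le8\ell,\qquad
\sum_k\eta\|\nabla L^N(\W(k))\|_F^2\le2 .
\end{equation}
In particular, each step has length at most $\sqrt{2\ell}$. Let
$a_k=\|w(k)u(k)\|$ and $h_k=\eta a_k^2=o(1)$, and introduce the time
$t_k=\sum_{l<k}h_l$. We only consider steps with $t_k<T$. For these,
$q_0(k)=\prod_{l<k}(1-\lambda_0h_l)\ge1-\ell$. By \eqref{apriori}, all layers
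then have norm at least $1-o(1)$. Thus $a_k\ge\frac12$ and $k\le4T/\eta$, and
the scalar layers stay positive.

An entry $\xi$ of $x$ with diagonal entry $\lambda$ and column $y$ in the table
is updated by
\begin{equation}\label{xupdate}
\xi(k+1)=(1-\lambda h_k)\,\xi(k)+\lambda h_k\,\frac{y^Tv(k)}{a_k},
\end{equation}
and $u$ is mapped to $(1-\eta w^2x^T\Sigma x)u+\eta wW_*\Sigma x$. By induction,
the entries of $u$ are nonnegative and those of $x$ lie in $[0,2]$. If
$\omega_i=0$, then $u_i$ and the entries of $x$ whose column is a nonzero
multiple of $e_i$ remain zero.

\textbf{Step 2: Choice of the initialization.} For $t\in[0,T)$ let $k(t)$ be the
step with $t_k\le t<t_{k+1}$. The total time during which $v_i(k(t))\ge1/n$ is
\[
m_i(\omega)=\sum_{k\le4T/\eta}\big(\min\{t_{k+1},T\}-t_k\big)_+\,
\mathbf 1\{nu_i(k)\ge\|u(k)\|\}.
\]
The iterates depend continuously on $\omega$, so $m_i$ is upper semicontinuous
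and the set $C_i=\{\omega:m_i(\omega)\ge T_{i-1}-T_i\}$ is closed. At every
time, some $i$ with $\omega_i>0$ has $v_i\ge1/n$. Hence
\[
\sum_{i:\,\omega_i>0}m_i(\omega)\ge T\ge\sum_{i:\,\omega_i>0}(T_{i-1}-T_i),
\]
and the lemma of Knaster, Kuratowski and Mazurkiewicz applies. We fix
$\omega\in C_1\cap\dots\cap C_n$.

\textbf{Step 3: The saddle points are visited in order.} Call a step $k$
\emph{slow} if $\|\nabla L^N(\W(k))\|_F\le\ell^4$. By \eqref{apriori}, the sum
$D$ of the $h_k$ over all other steps satisfies $D\lesssim\ell^{-8}$. Omitting
the index $k$, let $z=ax$ and $\zeta=z^T\Sigma z$. Then $W=vz^T$ and
\begin{gather*}
\nabla_xL^N=a\Sigma(z-W_*^Tv),\qquad
\nabla_uL^N=(\zeta v-W_*\Sigma z)/\|u\|,\\
2L^N=\|Y\|_F^2-\zeta+2v^T(\zeta v-W_*\Sigma z).
\end{gather*}
At a slow step we conclude that $\|(YY^T-\zeta I)v\|\lesssim\ell^4$. Let
$\beta_i$ be an eigenvalue nearest to $\zeta$. By \eqref{beta}, all others have
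distance at least $\ell^3/2$ from $\zeta$. Therefore
\begin{equation}\label{type}
v_j\lesssim\ell\quad(j\ne i),\qquad v_i=1-o(1),\qquad
\big|2L^N-\|Y\|_F^2+\beta_i\big|\lesssim\ell^4 .
\end{equation}
We call $i$ the \emph{type} of the slow step. Since the loss is nonincreasing,
\eqref{beta} and \eqref{type} show that the type never decreases.

Let $A_i$ be the set of $t\in[0,T)$ for which $k(t)$ is slow of type $i$. By
Step 2, $|A_i|\ge T_{i-1}-T_i-D>0$. The sets $A_1,\dots,A_n$ lie in $[0,T)$ in
this order, so $A_i\subset[T-T_{i-1}-(i-1)D,\ T-T_i+(n-i)D]$. It follows that
\begin{equation}\label{occupation}
|I_i\setminus A_i|\le nD,\qquad\text{where }I_i=[T-T_{i-1},\,T-T_i].
\end{equation}
Between the last slow step of type $n-1$ and the first one of type $n$, the
coordinate $v_n$ moves from $o(1)$ to $1-o(1)$ in increments of size $o(1)$. We
choose $k_*$ strictly between these two steps with $v_n(k_*)=2^{-1/2}+o(1)$.
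Only the lower bound for $r$ remains to be shown.

\textbf{Step 4: The norm during the $i$th visit.} For $1\le i\le n$ set
$S_i=10+\sum_{1\le j<i}q_j(k_*)^2$. Let $i<n$, $t\in A_i\cap I_i$ and $k=k(t)$.
We claim that
\begin{equation}\label{abound}
a_k^2\le S_i^{N-1}.
\end{equation}
The formula for $\nabla_xL^N$ and \eqref{type} give $p_j(k)\lesssim\ell$ for all
$j$. For $j>i$, all slow steps before $k$ have $v_j\lesssim\ell$, so
\eqref{xupdate} gives $q_j(k)\lesssim\ell+\lambda_jD\lesssim\ell$. For
$1\le j<i$ we use $t_{k_*}-t_k\le2T_{i-1}$ to get
$q_j(k_*)\ge(1-2\lambda_jT_{i-1})q_j(k)\ge0$. As $q_j(k)\le2$, this implies
\[
\sum_{1\le j<i}\big(q_j(k)^2-q_j(k_*)^2\big)
\le16\sum_{1\le j<i}\lambda_jT_{i-1}\le16\gamma\cdot\frac{16}{15}<4 .
\]
Finally, $q_0(k)^2+q_i(k)^2\le5$. Altogether $\|x(k)\|^2\le S_i-1+o(1)$, and
\eqref{abound} follows from \eqref{apriori}.

\textbf{Step 5: Accumulation.} Let $1\le i<n$. We solve the recursion
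\eqref{xupdate} and keep only the contribution of $A_i\cap I_i$, on which
$\lambda_i(T-t)\le16\gamma$. By \eqref{type} and \eqref{abound},
\[
q_i(k_*)=\sum_{k<k_*}\lambda_ih_k\frac{\alpha v_i(k)}{a_k}
\prod_{k<l<k_*}(1-\lambda_ih_l)
\ge\frac{1-o(1)}{S_i^{(N-1)/2}}\int_{A_i\cap I_i}\lambda_ie^{-\lambda_i(T-t)}\,dt .
\]
The integral over all of $I_i$ equals $\theta$, and by \eqref{occupation} the
missing part is at most $\lambda_inD=o(1)$. Consequently,
\[
S_{i+1}^N\ge S_i^N+NS_i^{N-1}q_i(k_*)^2\ge S_i^N+N\theta^2-o(1).
\]
Thus $S_n^N\ge(\theta^2-o(1))Nn$, and the assertion follows from $r\ge S_n-10$.
\end{proof}

Given a large $\kappa$, we now let $n$ be the largest integer with
$16^{n-1}\ell^{-11}\le\kappa^2$. Then $n=(1+o(1))\log\kappa/\log4$. Since
$\theta^2/\log4=0.43806\ldots$, we obtain
\begin{equation}\label{rlarge}
r^N\ge0.438\,N\log\kappa,\qquad\text{whereas}\quad K^N=0.4375\,N\log\kappa
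\end{equation}
for the number $K$ in Theorem~\ref{thm:C}.

\begin{proof}[Proof of Theorem~\ref{thm:C}(a)]
Apply Proposition~\ref{prop:chain} with step size $\eta\ell$. After multiplying
$X$ and $Y$ by $\sqrt\ell$, the same iterates are produced by the step size
$\eta$. Now add one input coordinate with diagonal entry $1$ in $\Sigma$, column
$0$ in $W_*$ and initial weight $0$. This weight stays zero and does not affect
the others. The new problem has $\|X\|=1$ and $\kappa(X)^2=16^{n-1}\ell^{-11}$,
so it belongs to $\PP_N(\kappa)$. At step $k_*$ we have
$\|W\|^2=(1+o(1))r^N$, and the second derivative of the loss with respect to the
new weight is $a_{k_*}^2=(1+o(1))r^{N-1}$. The claim follows from
\eqref{rlarge}.
\end{proof}

\subsection{Loss of stability}
For parts (b) and (c) we take the problem of Proposition~\ref{prop:chain} and
use the step size $\ell$ until $\W(k_*)$ is reached. The curvature in the
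direction of $p_n$ is then about $r^{N-1}$. This alone does not make larger
steps unstable, because $p_n$ might continue to follow its slowly moving
equilibrium. We will show that the path it would have to follow depends on the
step size, so that a change of step size triggers the instability.

Let $b=r^{-N/2}$, which is of order $n^{-1/2}$. We divide all layers by
$\sqrt r$ and multiply $Y$ by $b$, keeping the names of the variables. The loss
is thereby multiplied by $b^2$, and a step of size $h$ for the rescaled problem
is a step of size $h/r^{N-1}$ for the original one. We write $p_n=bp$ and
\[
s=(W_2,\dots,W_{N-1},u_n,u_\perp)\in\RR^N,\qquad u_\perp=\|(u_1,\dots,u_{n-1})\| .
\]
With $H(s)=w^2(u_n^2+u_\perp^2)$ and $J(s)=wu_n$, the input coordinate of $p_n$
contributes
\begin{equation}\label{trigger}
\frac{b^2}2\|p\,wu-e_n\|^2=\frac{b^2}2(Hp^2-2Jp+1)
\ge\frac{b^2}2\big(\sqrt H|p|-1\big)^2
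\end{equation}
to the loss. At step $k_*$ we have $s=s_*+o(1)$, where
$s_*=(1,\dots,1,2^{-1/2},2^{-1/2})$, and $|p|\le3$ because the loss is at most
$b^2$. All other diagonal entries of $\Sigma$ are at most $n\ell$, so the other
input coordinates contribute $O(n\ell)$ to the gradient as long as the weights
are bounded. Let $g=J/H$ and $V(s,p)=p\nabla J(s)-\frac12p^2\nabla H(s)$. For
$|p|\le4$ and $s=s_*+o(1)$, a step of size $h\le24N$ maps $(p,s)$ to
\begin{equation}\label{fastslow}
p'=p-hH(s)\big(p-g(s)\big),\qquad s'=s+hb^2V(s,p)+O(n\ell).
\end{equation}
The first identity is exact for all $p$.

\begin{lemma}\label{lem:kick}
Fix $h\in(2,24N]$. Starting from step $k_*$, take $\lceil\log n\rceil$ steps of
size $1$ and then steps of size $h$ for the rescaled problem. After $O(\log n)$
steps, an iterate with $4<|p|=O(1)$ and $s=s_*+o(1)$ is reached.
\end{lemma}

\begin{proof}
During $O(\log n)$ steps with $|p|\le4$, the weights stay bounded and $s$ moves
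by $O(b^2\log n)=o(1)$, so \eqref{fastslow} remains valid. We approximate the
slow manifold by the standard iteration, cf.\ \cite{Fra},
\[
g_0=g,\qquad g_{i+1}=g-b^2H^{-1}\,\nabla g_i\cdot V(\cdot,g_i).
\]
Each $g_i$ is a polynomial in $b^2$ whose coefficients are smooth near $s_*$ and
independent of $n$. By induction, $g_{i+1}-g_i$ is divisible by $b^{2i+2}$.
Hence
\[
H(g_2-g)+b^2\,\nabla g_2\cdot V(\cdot,g_2)=H(g_2-g_3)=O(b^6).
\]
Let $\psi=p-g_2(s)$ and $\bar V=V(s,g_2(s))=V(s,p)+O(|\psi|)$. Expanding
$g_2(s')$ to second order and using the last identity, we get
\[
\psi'=\big(1-hH+O(b^2)\big)\psi-\tfrac12h^2b^4\,\bar V^T\nabla^2g_2(s)\bar V+O(b^6).
\]
Here $\bar V=V_*+o(1)$ with
$V_*=V(s_*,g(s_*))=(0,\dots,0,2^{-3/2},-2^{-3/2})$. From
\[
g(s_*+tV_*)=2^{-1/2}\,\frac{1+t/2}{1+t^2/4}
\]
we read off $V_*^T\nabla^2g(s_*)V_*=-2^{-3/2}$. Thus $\chi=2^{5/2}b^{-4}\psi$
satisfies
\[
\chi'=(1-h+o(1))\chi+h^2+o(1),\qquad\text{that is,}\qquad
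\chi'-h=(1-h+o(1))(\chi-h)+o(1).
\]
The same formula holds with $1$ in place of $h$ for the steps of size $1$, and
these steps preserve $|p|\le3$ by \eqref{fastslow}. Initially $\chi=O(n^2)$, so
$\chi=1+o(1)$ after $\lceil\log n\rceil$ of them. At this point
$|\chi-h|=h-1+o(1)$. Each step of size $h$ then multiplies $|\chi-h|$ by at
least $h/2>1$, as long as $|p|\le4$. Since $|p|\le4$ implies $\chi=O(n^2)$, this
ends after $O(\log n)$ steps. By \eqref{fastslow}, the first iterate with
$|p|>4$ has $|p|=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(b)]
Apply Lemma~\ref{lem:kick} with $h=2(0.438/0.4375)^{1-1/N}$. By \eqref{rlarge},
all step sizes for the original problem are at most $2/K^{N-1}$. At the final
iterate the rescaled loss is at least $4b^2$ by \eqref{trigger}, so the original
loss is at least $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(c)]
We work with the rescaled problem and $h=24N$. Let $\nu_1=|p_n|$,
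$\nu_j=\|W_j\|$ for $j\ge2$, and $P=\nu_1\cdots\nu_N=\nu_1\sqrt H$.

\textbf{Step 1: A region of divergence.} Suppose that
\begin{equation}\label{cone}
P\ge2b\qquad\text{and}\qquad hP^2\ge6\nu_j^2\quad\text{for }j=1,\dots,N .
\end{equation}
The matrix $WX$ has rank one, $\|WX\|_F\ge P$ and $\|Y\|=b$. For $j\ge2$ it
follows that
\[
\langle\nabla_{W_j}L^N,W_j\rangle=\langle WX-Y,WX\rangle
\ge\|WX\|_F^2-b\|WX\|_F\ge P^2/2 .
\]
Similarly, $p_n\,\partial L^N/\partial p_n\ge P^2-bP\ge P^2/2$. After a step of
size $h$ we therefore have $\nu_j'\ge hP^2/(2\nu_j)-\nu_j\ge2\nu_j$ for all $j$.
Both $P$ and the products $P/\nu_j$ increase, so \eqref{cone} is preserved.
Hence the constant step size $h$ sends all $\nu_j$ to infinity.

\textbf{Step 2: Entering the region.} We start from the iterate given by
Lemma~\ref{lem:kick}, where $4b<\nu_1=O(b)$. We take steps of size $h$ until the
next one would give $\nu_1\ge1/h$. We shorten that step so that $\nu_1=1/h$, and
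then take one more step of size $h$. We claim that throughout these steps
\begin{equation}\label{layers}
1-3/h\le\nu_j\le1+o(1)\qquad\text{for }j\ge2 .
\end{equation}
As long as \eqref{layers} holds, $H\ge1-6N/h=\frac34$ and
$|g|\le H^{-1/2}\le2$. By the first identity in \eqref{fastslow}, every full
step then multiplies $|p|\ge4$ by at least $3h/8-1\ge17$. So there are
$O(\log n)$ steps, and the values of $\nu_1^2$ at their starting points sum to
at most $2.1/h^2$. A step of size $h'\le h$ maps $W_j$, $j\ge2$, to
\[
\big(1-h'\nu_1^2H/\nu_j^2\big)W_j+O(b),\qquad\text{where }H/\nu_j^2\le1+o(1).
\]
Since $b\log n=o(1)$, we get $1-2.1/h-o(1)\le\nu_j\le1+o(1)$, and \eqref{layers}
follows by induction. After the last step, $\nu_1=H-1/h+O(b)$ lies between
$\frac23$ and $1+o(1)$. Thus $P^2\ge\frac13$, and \eqref{cone} holds because
$h\ge48$.

By \eqref{rlarge}, all step sizes used for the original problem are at most
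$24N/K^{N-1}$.
\end{proof}

\end{document}
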